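# Beyond Joint Convexity: Sharp Ensemble Bounds for Agnostic Federated Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $p$ domains has a pre-trained density estimator with error at most $\epsilon$. Hamer, Mohri and Suresh showed that, for a jointly convex Bregman divergence, some ensemble has worst-domain loss at most $R+\epsilon$, where $R$ is the information radius. We study how far this guarantee extends, in the worst case over finite alphabets. For smooth separable Bregman divergences, on distributions with at least four outcomes and all masses below $1/2$, we show that joint convexity is necessary. For every Rényi divergence of finite order $a\ge 1/2$, we determine exactly the best guarantee available to any pointwise combination of the estimators. For $a<1/2$ and small $\epsilon\le R$, we determine its excess over $R$ up to constants. We then show that good weights can exist and yet be impossible to learn. With a sample size independent of the alphabet, the optimal loss is $R+\Theta(R^{1-a}\epsilon^a)$ for $a<1$ and small $\epsilon\le R$. It is $\log p-O(1)$ for $a>1$ and fixed $R,\epsilon>0$. Among Rényi divergences of finite positive order, only the Kullback–Leibler divergence admits a learnable guarantee $R+O(\epsilon)$ uniformly in $p$.

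## 1. Introduction

In federated learning, a server trains a model on data held by clients from several domains. Agnostic federated learning asks that this model perform well on all of them (Mohri et al., 2019). When the model is too large to train on the clients, one can pre-train several predictors and use client data only to decide how to combine them.

Hamer et al. (2020) justified this approach for density estimation. If every domain is within $\epsilon$ of some base predictor, their Theorem 1 gives a linear ensemble with loss at most $R+\epsilon$ on every domain. Here $R$ is the optimal loss of an estimator that knows the domains. Thus the errors of the base predictors are not amplified, however many domains there are.

Their proof needs a jointly convex Bregman divergence, such as the Kullback–Leibler (KL) divergence or the squared loss. This excludes the Itakura–Saito divergence and most power divergences. It also excludes Rényi divergences of order $a\neq1$, which include monotone transforms of the Hellinger and $\chi^2$ divergences. Could a better proof, or a better way of combining predictors, extend the guarantee to these losses?

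We answer this question with matching upper and lower bounds.

- **Bregman divergences.** For smooth separable divergences, with at least four outcomes and masses below $1/2$, the guarantee is equivalent to joint convexity (Theorem 1). For the power divergence of exponent $\beta\ge0$, it holds exactly when $1\le\beta\le2$. Outside this range we find the optimal amplification of $\epsilon$, exactly for $\beta<1$ and up to constants for $\beta>2$ (Theorem 2).

- **An exact Rényi bound.** Let $\sigma=1-1/a$ and $\Phi(t)=(e^{\sigma t}-1)/\sigma$. For $a\ge1/2$ and $0<R\le\log p$, the best guarantee $V$ of any pointwise combination satisfies
$$\Phi(V)=\min\big\{\Phi(R)+\max(1,p^\sigma)\,\Phi(\epsilon),\ \Phi(\epsilon+\log p)\big\}$$
(Theorem 3). The bound $R+\epsilon$ is the case $a=1$.

- **A threshold at order $1/2$.** For $a<1/2$ and small $\epsilon\le R$, the excess over $R$ is of order $R^{1-2a}\epsilon^{2a}$, which is no longer linear in $\epsilon$ (Theorem 4).

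- **Learning the weights.** For $a<1$ and small $\epsilon\le R$, the optimal excess of a learner with alphabet-independent sample size is of order $R^{1-a}\epsilon^a$. For $a>1$ and fixed $R,\epsilon>0$, no such learner improves on the guarantee of the uniform ensemble by more than an additive constant (Theorem 5).

The learning lower bounds give the server the raw samples, so they hold under every communication budget.

### 1.1. Related work

The closest result is Theorem 1 of Hamer et al. (2020). Cortes et al. (2026) study gated combinations of generative models under the KL divergence and prove a lower bound for constant gates on disjoint domains. Rényi divergences measure the error of estimated source densities in multiple-source adaptation (Mansour et al., 2009; Hoffman et al., 2018). As in that work, we use Brouwer's theorem to choose one weight vector for all domains.

The case $\epsilon=0$ is classical. The Rényi center is a normalized power mean of the domains (Sibson, 1969; Csiszár, 1995; Nakiboğlu, 2019). Amari (2007, 2009) studied power means as a way to combine models, and represented $\alpha$-divergences as Bregman divergences of positive measures. Lemma 3 is a form of these facts.

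The criterion for joint convexity, concavity of $1/f''$, appears in Bauschke and Borwein (2001). It also governs the subadditivity of $\varphi$-entropies (Latała and Oleszkiewicz, 2000; Chafaï, 2004). For fixed weights and $1/2\le a<1$, our upper bound is essentially that subadditivity inequality. Hiding a perturbation in a large alphabet is a standard device in testing and hypothesis selection (Paninski, 2008; Bousquet et al., 2019).

To our knowledge, the necessity of joint convexity for optimized weights, the sharp trade-offs between $p$, $R$ and $\epsilon$, and the learning rates are new.

## 2. Learning scenario

### 2.1. Losses

Let $\mathcal Y$ be a finite alphabet. Distributions are strictly positive unless stated otherwise. An *instance* $I$ consists of domains $\mathcal D_1,\dots,\mathcal D_p$ and base predictors $h_1,\dots,h_p$, all distributions on $\mathcal Y$. For a divergence $\mathsf L$, define the agnostic loss, the information radius and the base error by
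$$\mathcal L(g)=\max_k\mathsf L(\mathcal D_k\|g),\qquad R(I)=\inf_g\mathcal L(g),\qquad \epsilon(I)=\max_k\mathsf L(\mathcal D_k\|h_k).$$

For $f\in C^2$ with $f''>0$, the separable Bregman divergence between positive vectors is
$$\mathsf B_f(x\|z)=\sum_y\big[f(x(y))-f(z(y))-f'(z(y))(x(y)-z(y))\big].$$
The *power divergence* $\mathsf B_\beta$, $\beta\ge0$, has $f''(t)=t^{\beta-2}$ and is homogeneous of degree $\beta$. The exponents $0,1,2$ give the Itakura–Saito divergence, the KL divergence and half the squared loss.

The Rényi divergence of order $a\in(0,\infty)\setminus\{1\}$ is
$$\mathsf L_a(P\|Q)=\frac{\log A(P,Q)}{a-1},\qquad A(P,Q)=\sum_yP(y)^aQ(y)^{1-a},$$
and $\mathsf L_1$ is the KL divergence. It satisfies data processing: applying the same channel to both arguments cannot increase it (van Erven and Harremoës, 2014). The definition also gives
$$Q'\ge\gamma Q\quad\Longrightarrow\quad\mathsf L_a(P\|Q')\le\mathsf L_a(P\|Q)-\log\gamma.\tag{1}$$
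In particular, the uniform ensemble $\mu=\frac1p\sum_kh_k$ has Rényi loss at most $\epsilon(I)+\log p$.

### 2.2. Ensembles, combinations and learners

Let $\Delta_p$ be the probability simplex and $\alpha\in\Delta_p$. A *linear ensemble* is $\sum_k\alpha_kh_k$. A *power ensemble* is the distribution proportional to $(\sum_k\alpha_kh_k^a)^{1/a}$. A *combination* is any distribution of the form
$$g(y)=\psi(h_1(y),\dots,h_p(y)).$$
The function $\psi$ is arbitrary and may depend on the true domains. Combinations include all of the above, products of experts, and gates computed from the predictors' outputs.

A *learner* knows $R$ and $\epsilon$. It receives the base predictors and $n$ independent samples from each domain, and outputs any distribution $\hat g$. It may be randomized. For the loss $\mathsf L_a$, define
$$V_a(p,R,\epsilon)=\sup_I\ \inf_{\text{combinations }g}\mathcal L(g),\qquad U_a(p,R,\epsilon)=\inf_{n,\ \text{learners}}\ \sup_I\ \mathbb E\,\mathcal L(\hat g).$$
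Both suprema range over $p$-domain instances on all finite alphabets with $R(I)\le R$ and $\epsilon(I)\le\epsilon$. Thus $n$ may depend on $a,p,R,\epsilon$, but not on the alphabet.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $a$ or $\beta$.

## 3. Limits of ensemble methods for density estimation

### 3.1. Propagation of errors

For positive vectors $x_1,\dots,x_p$ and $\lambda\in\Delta_p$, write $x_\lambda=\sum_k\lambda_kx_k$. Every Bregman divergence satisfies (Banerjee et al., 2005)
$$\sum_k\lambda_k\mathsf B(x_k\|z)=J(\lambda)+\mathsf B(x_\lambda\|z),\qquad J(\lambda):=\sum_k\lambda_k\mathsf B(x_k\|x_\lambda).\tag{2}$$
Our losses need not be convex in the weights, so we replace the minimax theorem by a fixed-point argument.

**Lemma 1.** *Let $\ell:\Delta_p\to\mathbb R^p$ be continuous, with $\langle\lambda,\ell(\lambda)\rangle\le V$ for all $\lambda$. Then $\max_k\ell_k(\alpha)\le V$ for some $\alpha\in\Delta_p$.*

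*Proof.* Let $\Pi$ be the Euclidean projection onto $\Delta_p$. By Brouwer's theorem, $\alpha=\Pi(\alpha+\ell(\alpha))$ for some $\alpha$. The projection inequality gives $\langle\ell(\alpha),e_k-\alpha\rangle\le0$ for every vertex $e_k$. □

Take $x_k=\mathcal D_k$ and $\ell_k(\lambda)=\mathsf B(x_k\|x_\lambda)$. Lemma 1 and (2) give $R(I)=\max_\lambda J(\lambda)$, which is the definition of the radius used by Hamer et al.

**Lemma 2.** *Let $x_k,z_k$ be positive vectors with $\mathsf B_\beta(x_k\|z_k)\le\delta$ for all $k$. Then*
$$\mathsf B_\beta(x_\lambda\|z_\lambda)\le\begin{cases}p^{1-\beta}\delta,&0\le\beta\le1,\\ \delta,&1\le\beta\le2,\\ C_\beta\big(\delta+J(\lambda)^{1-2/\beta}\delta^{2/\beta}\big),&\beta>2.\end{cases}$$

*Proof.* Discard indices with $\lambda_k=0$ and put $v_k=x_k-z_k$. Taylor's formula gives
$$\mathsf B_f(z+v\|z)=\sum_y\int_0^1(1-t)\,v(y)^2f''(z(y)+tv(y))\,dt.\tag{3}$$
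Fix $y$ and $t$, and write $\zeta_k=z_k+tv_k$. For $1\le\beta\le2$, Cauchy–Schwarz and the concavity of $\zeta^{2-\beta}$ give
$$v_\lambda^2\le\Big(\sum_k\lambda_k\zeta_k^{2-\beta}\Big)\Big(\sum_k\lambda_kv_k^2\zeta_k^{\beta-2}\Big)\le\zeta_\lambda^{2-\beta}\sum_k\lambda_kv_k^2\zeta_k^{\beta-2}.\tag{4}$$
For $\beta\le1$, the function $\zeta^{2-\beta}$ is superadditive, so
$$v_\lambda^2\le\Big(\sum_k(\lambda_k\zeta_k)^{2-\beta}\Big)\Big(\sum_k\lambda_k^\beta v_k^2\zeta_k^{\beta-2}\Big)\le\zeta_\lambda^{2-\beta}\sum_k\lambda_k^\beta v_k^2\zeta_k^{\beta-2}.$$
In this case $\sum_k\lambda_k^\beta\le p^{1-\beta}$. Substituting into (3) proves the first two bounds.

For $\beta>2$, (3) gives
$$\mathsf B_\beta(x\|z)\asymp\sum_y(x+z)^{\beta-2}(x-z)^2\ge\sum_y|x-z|^\beta.$$
Using $x_\lambda+z_\lambda\le2x_\lambda+|v_\lambda|$, Jensen's inequality and $x_\lambda\le x_k+|x_\lambda-x_k|$, we obtain
$$\mathsf B_\beta(x_\lambda\|z_\lambda)\lesssim\sum_k\lambda_k\sum_y\big(x_k^{\beta-2}v_k^2+|v_k|^\beta+|x_\lambda-x_k|^{\beta-2}v_k^2\big).$$
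The first two terms contribute $\lesssim\delta$. By Hölder's inequality, the third contributes $\lesssim J(\lambda)^{1-2/\beta}\delta^{2/\beta}$. □

### 3.2. Bregman divergences

When joint convexity fails, the weights $\alpha=\lambda$ can amplify errors. The next theorem shows that optimizing the weights does not repair this.

**Theorem 1.** *Let $f\in C^2(0,1/2)$ with $f''>0$, and fix $|\mathcal Y|\ge4$. Restrict all distributions to have masses in $(0,1/2)$. For the loss $\mathsf B_f$, the following are equivalent.*

1. *Every instance has a linear ensemble with loss at most $R(I)+\epsilon(I)$.*
2. *Every two-domain instance has such an ensemble.*
3. *The function $1/f''$ is concave on $(0,1/2)$.*
4. *$\mathsf B_f$ is jointly convex on these distributions.*

For power divergences we can quantify the failure, with no restriction on the masses and against all combinations.

**Theorem 2.** *Let the loss be $\mathsf B_\beta$, and write $R=R(I)$, $\epsilon=\epsilon(I)$.*

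*(a) If $0\le\beta<1$, every instance has a linear ensemble with loss at most $R+p^{1-\beta}\epsilon$. For every $K<p^{1-\beta}$, there is a $p$-domain instance on which every combination has loss greater than $R+K\epsilon$.*

*(b) If $\beta>2$, every instance has a linear ensemble $g$ with $\mathcal L(g)-R\lesssim\epsilon+R^{1-2/\beta}\epsilon^{2/\beta}$. For all $w,\tau\in(0,1/4]$, there is a two-domain instance with $R\asymp w^\beta$ and $\epsilon\asymp(w\tau)^\beta$ on which every combination has $\mathcal L(g)-R\gtrsim R^{1-2/\beta}\epsilon^{2/\beta}$.*

The proofs are in Appendices A.1 and A.2.

### 3.3. Ensemble bounds for Rényi divergences

For $a\ne1$, set
$$\beta=\frac1a,\qquad\sigma=1-\beta,\qquad\Phi(t)=\frac{e^{\sigma t}-1}{\sigma},\qquad T(x)=\frac{\sum_yx(y)^\beta-1}{\sigma}.$$
For $a=1$, set $\sigma=0$ and $\Phi(t)=t$. The function $\Phi$ is always increasing.

**Theorem 3.** *Let $1/2\le a<\infty$, $p\ge2$, $0<R\le\log p$ and $\epsilon\ge0$. Then*
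$$\Phi\big(V_a(p,R,\epsilon)\big)=\min\big\{\Phi(R)+\max(1,p^\sigma)\,\Phi(\epsilon),\ \Phi(\epsilon+\log p)\big\}.$$
*On every instance, a power ensemble or the uniform linear ensemble meets this bound.*

For example, order $2$ gives $e^{V/2}=e^{R/2}+\sqrt p\,(e^{\epsilon/2}-1)$. For any fixed $R,\epsilon>0$, however small, this is $V=\log p-O(1)$.

The proof uses two lemmas. The first reduces Rényi losses to power divergences.

**Lemma 3.** *Let $a\ne1$ and $x_k=\mathcal D_k^a$, and define $J$ using $\mathsf B_\beta$.*

*(i) $\Phi(\mathsf L_a(P\|Q))=(A(P,Q)^\beta-1)/\sigma=\beta\min_{\gamma>0}\mathsf B_\beta(P^a\|\gamma Q^a)$.*

*(ii) For $x\ge0$ and every distribution $Q$, we have $T(x)\le\big((\sum_yxQ^{1-a})^\beta-1\big)/\sigma$.*

*(iii) $\beta J(\lambda)=T(x_\lambda)$ and $\Phi(R(I))=\max_\lambda T(x_\lambda)$.*

*Proof.* Take $f(t)=t^\beta/(\beta(\beta-1))$ and write $A=A(P,Q)$. Expanding gives
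$$\beta\,\mathsf B_\beta(P^a\|\gamma Q^a)=(A^\beta-1)/\sigma+\beta\,\mathsf B_\beta(A\|\gamma),$$
which proves (i). Part (ii) is Jensen's inequality for the concave function $t\mapsto(t^\beta-1)/\sigma$, applied to $x/Q^a$ under $Q$.

The first identity in (iii) follows from $\sum_yx_k^\beta=1$. The number $\sum_yx_\lambda Q^{1-a}$ is an average of the $A(\mathcal D_k,Q)$, and $(t^\beta-1)/\sigma$ is monotone. Hence (ii) gives $T(x_\lambda)\le\Phi(\mathcal L(Q))$ for every $Q$. For the reverse inequality, apply Lemma 1 to $\ell_k(\lambda)=\beta\mathsf B_\beta(x_k\|x_\lambda)$ and use (i) with $Q\propto x_\alpha^\beta$. □

For lower bounds, we partition $\mathcal Y$ into *cells* on which the base predictors will be constant. Let $\tilde x_k$ be obtained by averaging $x_k=\mathcal D_k^a$ within each cell. Put $\bar x=\frac1p\sum_kx_k$ and $\tilde x=\frac1p\sum_k\tilde x_k$. Call the domains *symmetric* if they are permuted transitively by a group of permutations of $\mathcal Y$ that map cells to cells.

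**Lemma 4.** *Let $a\neq1$, and let the domains be symmetric, with zero masses allowed. If $T(\bar x)\le\Phi(R)$ and $T(\tilde x_1)\le\Phi(\epsilon)$, then $\Phi(V_a(p,R,\epsilon))\ge T(\tilde x)$.*

*Proof.* Let $Q\propto\bar x^\beta$ and $h_k\propto\tilde x_k^\beta$. The numbers $A(\mathcal D_k,Q)$ are equal by symmetry, and their average is $(\sum_y\bar x^\beta)^a$. Also $A(\mathcal D_k,h_k)=(\sum_y\tilde x_k^\beta)^a$. Thus $\mathcal L(Q)\le R$ and $\mathsf L_a(\mathcal D_k\|h_k)\le\epsilon$.

Mix each of $\mathcal D_k$, $h_k$ and $Q$ with weight $\eta>0$ of the uniform distribution. All become strictly positive, and both bounds persist by data processing. The base predictors are constant on cells, so every combination $g$ is too. Writing $\tilde x^{(\eta)}$ for the new value of $\tilde x$, we have
$$\frac1p\sum_kA(\mathcal D_k,g)=\sum_y\tilde x^{(\eta)}g^{1-a}.$$
Lemma 3(ii) gives $\Phi(\mathcal L(g))\ge T(\tilde x^{(\eta)})$. Let $\eta\to0$. □

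*Proof of Theorem 3.* **Upper bound.** The uniform ensemble gives the second term of the minimum. For $a=1$, the first term follows from (2) and Lemmas 1 and 2.

For $a\ne1$, use Lemma 3(i) to choose $z_k=\gamma_kh_k^a$ with $\beta\mathsf B_\beta(x_k\|z_k)\le\Phi(\epsilon)$. Put $\ell_k(\lambda)=\beta\mathsf B_\beta(x_k\|z_\lambda)$. Since $\beta\le2$, identity (2) and Lemmas 2 and 3 give
$$\langle\lambda,\ell(\lambda)\rangle\le\Phi(R)+\max(1,p^\sigma)\Phi(\epsilon).$$
By Lemma 1, there is an $\alpha$ for which every $\ell_k(\alpha)$ obeys this bound. The distribution $g\propto z_\alpha^\beta$ is a power ensemble, and $\Phi(\mathsf L_a(\mathcal D_k\|g))\le\ell_k(\alpha)$ by Lemma 3(i).

**Lower bound.** We build symmetric domains from disjoint blocks of two kinds.

- A *shared block* of size $M$ and mass $m$ is one cell of $M$ points. Every domain puts mass $m$ on the same point of it.
- A *private block* of size $M$ and mass $m$ consists of $p$ cells of $M$ points. Domain $k$ puts mass $m$ on one point of the $k$th cell.

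The sums in Lemma 4 are additive over blocks, with these contributions:

| Block | $\sum\bar x^\beta$ | $\sum\tilde x_1^\beta$ | $\sum\tilde x^\beta$ |
|---|---|---|---|
| shared | $m$ | $mM^\sigma$ | $mM^\sigma$ |
| private | $mp^\sigma$ | $mM^\sigma$ | $mp^\sigma M^\sigma$ |

In each construction, the remaining mass goes to a shared block of size 1. Let $r_0=\Phi(R)/\Phi(\log p)\in(0,1]$.

*Case $a>1$.* Put $s=\Phi(\epsilon)/\Phi(\log M)$, with $M$ large enough that $s\le r_0$. Use a private block of size $M$ and mass $s$, and one of size 1 and mass $r_0-s$. The table gives
$$T(\bar x)=\Phi(R),\qquad T(\tilde x_1)=\Phi(\epsilon),\qquad T(\tilde x)=\Phi(R)+p^\sigma\Phi(\epsilon),$$
and Lemma 4 applies.

*Case $a<1$.* Put $s=1-e^{\sigma\epsilon}$ and $r=\min(r_0,1-s)$. Use a shared block of size $M$ and mass $s$, and a private block of size 1 and mass $r$. Then
$$T(\bar x)=r\Phi(\log p)\le\Phi(R),\qquad T(\tilde x_1)=(1-M^\sigma)\Phi(\epsilon),\qquad T(\tilde x)=T(\bar x)+T(\tilde x_1).$$
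Letting $M\to\infty$ in Lemma 4 gives $\Phi(V_a)\ge r\Phi(\log p)+\Phi(\epsilon)$. This equals $\Phi(R)+\Phi(\epsilon)$ if $r=r_0$, and $\Phi(\epsilon+\log p)$ if $r=1-s=e^{\sigma\epsilon}$.

*Case $a=1$.* Use the blocks of the first case, and let $h_k$ be the cell average of $\mathcal D_k$. The radius is $r_0\log p=R$ and the base error is $s\log M=\epsilon$. By (2), every combination has loss at least $J+\mathsf L_1(\bar{\mathcal D}\|\tilde{\mathcal D})$. Here $J$ is taken at uniform weights, $\bar{\mathcal D}$ is the mean domain, and $\tilde{\mathcal D}$ is its cell average. This bound equals $R+\epsilon$, and it is continuous under the smoothing used in Lemma 4. □

**Linear ensembles do not suffice.** Allow zero masses, and take one private block of size 1 and mass $r_0$, with $h_k=\mathcal D_k$. A linear ensemble has $A(\mathcal D_k,h_\alpha)=1-r_0+r_0\alpha_k^{a-1}$, and some $\alpha_k\le1/p$. For fixed $R$ and $p\to\infty$, the best linear loss tends to $R/a$ if $a<1$. It is $\sigma\log p-O(1)$ if $a>1$. A power ensemble attains $R$.

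Below order $1/2$, the excess is no longer linear in $\epsilon$. The proof is in Appendix A.3.

**Theorem 4.** *For $0<a<1/2$ there is $R_0>0$ such that, for all $p\ge2$ and $0<\epsilon\le R\le R_0$,*
$$V_a(p,R,\epsilon)-R\asymp R^{1-2a}\epsilon^{2a}.$$

## 4. Algorithms and lower bounds for learning

The weights in Section 3 depend on the true domains. We now ask what can be achieved from samples.

**Theorem 5.** *Let $p\ge2$.*

*(a) For $0<a<1$ there is $R_0>0$, depending only on $a$, such that for $0<\epsilon\le R\le R_0$,*
$$U_a(p,R,\epsilon)-R\asymp R^{1-a}\epsilon^a.$$

*(b) For all $R,\epsilon\ge0$, we have $U_1(p,R,\epsilon)\le R+\epsilon$.*

*(c) For $1<a<\infty$ and $R,\epsilon>0$,*
$$\log p+\tfrac1\sigma\log(e^{\sigma\epsilon}-1)\le U_a(p,R,\epsilon)\le\log p+\epsilon.$$

The proof is in Appendix B. Letting $\epsilon\to0$ in (a) and $p\to\infty$ in (c) gives the following.

**Corollary 1.** *Let $0<a<\infty$. There is a constant $C$ with $U_a(p,R,\epsilon)\le R+C\epsilon$ for all $p\ge 2$ and $R,\epsilon>0$ if and only if $a=1$.*

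The upper bound in (a) is attained by the following one-round procedure.

> **Algorithm CellCenter**
>
> 1. Let $\mu=\frac1p\sum_kh_k$. Partition $\mathcal Y$ into cells according to the vector $\big(\lceil h_k(y)/(\epsilon\mu(y))\rceil\big)_{k\le p}$.
> 2. Collect the empirical distribution $\hat P_k$ of the cells in each domain.
> 3. Find a distribution $Q$ on cells, with zeros allowed, that maximizes $\min_kA(\hat P_k,Q)$.
> 4. For $y$ in cell $S$, set $g(y)=Q(S)\mu(y)/\mu(S)$. Output $\hat g=(1-\epsilon)g+\epsilon\mu$.

The lower bound in (a) has a simple source. Samples reveal how much mass a domain puts on a large region, but not whether that mass is spread out or concentrated. For a region of mass $\epsilon$, the answer can change that domain's loss by order $R^{1-a}\epsilon^a$. The learner then cannot tell which domain needs more weight. At the Hellinger order $a=1/2$, for example, weights with excess $O(\epsilon)$ exist, while every learner has worst-case excess $\Omega(\sqrt{R\epsilon})$.

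## 5. Conclusion

We showed that joint convexity is necessary for the ensemble bound of Hamer et al. within the separable class of Theorem 1. We found the exact counterpart of their bound for Rényi divergences of order at least $1/2$. We also showed that learning the weights imposes a further cost at every order below 1.

Two questions remain open. Theorems 4 and 5(a) are sharp only up to constants and for small radii, and exact formulas are unknown. Also, our sample bound for CellCenter is exponential in $p$, and we have not determined the smallest sample size that attains its guarantee.

## A. Proofs for density estimation

### A.1. Proof of Theorem 1

Write $\kappa=1/f''$. If $\kappa$ is concave, (4) holds with $\kappa(\zeta)$ in place of $\zeta^{2-\beta}$, and (3) gives joint convexity. Joint convexity gives statement 1 by (2) and Lemma 1. Statement 1 contains statement 2. It remains to show that 2 implies 3.

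Suppose that $\kappa$ is not concave. Since it is continuous, there are $s,t\in(0,1/2)$ with
$$K:=\kappa(s)+\kappa(t)>K':=2\kappa\big((s+t)/2\big).$$
Let $N=|\mathcal Y|$, $w=(1-s-t)/(N-2)<1/2$ and $W=(N-2)\kappa(w)$. For small $\tau>0$, define
$$\mathcal D_1=(s,t,w,\dots,w),\qquad h_1=\mathcal D_1+\tau\Big(\frac{\kappa(s)}K,\frac{\kappa(t)}K,\frac{-1}{N-2},\dots,\frac{-1}{N-2}\Big).$$
Obtain $\mathcal D_2$ and $h_2$ by swapping the first two coordinates, and let $\bar{\mathcal D}=(\mathcal D_1+\mathcal D_2)/2$. By symmetry and (2), $R(I)=J(\frac12,\frac12)$. By (3), as $\tau\to0$,
$$\epsilon(I)=(1+o(1))\frac{\tau^2}2\Big(\frac1K+\frac1W\Big).$$

Suppose that a linear ensemble $g$ has loss at most $R(I)+\epsilon(I)$. Then (2) gives $\mathsf B_f(\bar{\mathcal D}\|g)\le\epsilon(I)$. For small $\tau$, all ensembles lie in a fixed compact set of admissible distributions, so $g\to\bar{\mathcal D}$.

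The first two coordinates of $u=g-\bar{\mathcal D}$ sum to $\tau$, and the others sum to $-\tau$. By (3) and Cauchy–Schwarz,
$$\mathsf B_f(\bar{\mathcal D}\|g)=\frac{1+o(1)}2\sum_y\frac{u(y)^2}{\kappa(\bar{\mathcal D}(y))}\ge(1+o(1))\frac{\tau^2}2\Big(\frac1{K'}+\frac1W\Big).$$
Since $K'<K$, this exceeds $\epsilon(I)$ for small $\tau$, a contradiction. □

### A.2. Proof of Theorem 2

For the upper bounds, apply Lemma 1 to $\ell_k(\lambda)=\mathsf B_\beta(\mathcal D_k\|h_\lambda)$, using (2), Lemma 2 and $J(\lambda)\le R$.

Both lower bounds use symmetric domains and base predictors that are constant on cells. Let $\bar{\mathcal D}$ be the mean domain and $\tilde{\mathcal D}$ its cell average. By symmetry, $R$ equals $J$ at uniform weights. Apply (2) first across domains and then within each cell. For every combination $g$, this gives
$$\mathcal L(g)\ge R+\mathsf B_\beta(\bar{\mathcal D}\|g)\ge R+\mathsf B_\beta(\bar{\mathcal D}\|\tilde{\mathcal D}).$$

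*(a)* Take $p$ cells of two points. Let $\mathcal D_k$ put masses $(\frac34,\frac14)$ on cell $k$, and let $h_k$ put $(\frac12,\frac12)$ there. Mix both with weight $\eta$ of the uniform distribution. They agree outside cell $k$. Hence, as $\eta\to0$,
$$\epsilon\to\delta:=\mathsf B_\beta\big((\tfrac34,\tfrac14)\,\|\,(\tfrac12,\tfrac12)\big)>0.$$
By homogeneity, $\mathsf B_\beta(\bar{\mathcal D}\|\tilde{\mathcal D})\to p\cdot p^{-\beta}\delta$.

*(b)* Take a common atom of mass $1-w$ and two cells of two points. On these cells, set
$$\mathcal D_1=w\Big(\frac{1-\tau}2,\frac{1-\tau}2;\ \frac{3\tau}4,\frac\tau4\Big),$$
and obtain $\mathcal D_2$ by swapping the cells. Let $h_k$ be the cell average of $\mathcal D_k$. Then $R\asymp w^\beta$ and $\epsilon\asymp(w\tau)^\beta$. On each cell, $\bar{\mathcal D}=w(\frac14+\frac\tau8,\frac14-\frac\tau8)$. Therefore
$$\mathsf B_\beta(\bar{\mathcal D}\|\tilde{\mathcal D})\asymp w^\beta\tau^2\asymp R^{1-2/\beta}\epsilon^{2/\beta}.\qquad□$$

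### A.3. Proof of Theorem 4

Here $\beta>2$. Repeating the upper bound of Theorem 3 with the third case of Lemma 2 gives
$$\Phi(V_a)-\Phi(R)\lesssim\epsilon+R^{1-2a}\epsilon^{2a}\lesssim R^{1-2a}\epsilon^{2a}.$$
The function $\Phi^{-1}$ is 2-Lipschitz near zero, so the upper bound follows for small $R_0$.

For the lower bound, take $p=2$; larger $p$ follows by duplicating a domain and its predictor. Use a common atom of mass $1-w$ and two cells of two points. For $0<\tau\le1/4$, let $Z=2+(2\tau)^\beta$. On the two cells, set
$$x_1=(w/Z)^a\,(1,1;\,2\tau,0),\qquad x_2=(w/Z)^a\,(2\tau,0;\,1,1).$$
These define symmetric distributions $\mathcal D_k=x_k^\beta$. Direct computation gives
$$T(\bar x)=\frac w{|\sigma|}\Big(1-\frac{2(\frac12+\tau)^\beta+2(\frac12)^\beta}Z\Big)\asymp w,\qquad T(\tilde x_1)=\frac{w(2^\beta-2)\tau^\beta}{|\sigma|Z}\asymp w\tau^\beta,$$
$$T(\tilde x)-T(\bar x)=\frac{2w}{|\sigma|Z}\Big[(\tfrac12+\tau)^\beta+(\tfrac12)^\beta-2(\tfrac{1+\tau}2)^\beta\Big]\asymp w\tau^2.$$
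The first estimate uses $(\frac34)^\beta+(\frac12)^\beta\le\frac{13}{16}$.

Set $\tau=c(\epsilon/R)^a$ and choose $w\asymp R$ so that $T(\bar x)=\Phi(R)$. For small enough $c$ and $R_0$, we have $w\le1$ and $T(\tilde x_1)\le\Phi(\epsilon)$. Lemma 4 and $\Phi'\le1$ then give
$$V_a-R\gtrsim w\tau^2\asymp R^{1-2a}\epsilon^{2a}.\qquad□$$

## B. Learning guarantees (Theorem 5)

### B.1. Lower bound for $a<1$

Since $n$ is arbitrary, duplicating a domain reduces the claim to $p=2$. Fix a learner and its sample size $n$.

**Construction.** Put $t=c(\epsilon/R)^a$ for a small constant $c\le1/2$. Choose $w$ and $s=wt^\beta$ so that
$$1-s-w+w(2-t)^\sigma=e^{\sigma R}.\tag{5}$$
For small $R_0$, we have $w\asymp R$, $s\lesssim c^\beta\epsilon$ and $w+s<1$.

The alphabet consists of one atom and two sets $Y_1,Y_2$ of $M^2$ points each. The predictor $h_k$ gives the atom mass $1-w-s$. It spreads mass $w$ uniformly on $Y_k$ and mass $s$ uniformly on $Y_{3-k}$.

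Choose $j\in\{1,2\}$ uniformly, and choose $y_1,\dots,y_M$ independently and uniformly in $Y_{3-j}$. Set $\mathcal D_{3-j}=h_{3-j}$. Let $\mathcal D_j$ agree with $h_j$ outside $Y_{3-j}$. Split its remaining mass $s$ into $M+1$ equal components: one uniform on $Y_{3-j}$, and one at each $y_i$.

**Every such instance is admissible.** We have $A(\mathcal D_j,h_j)\ge1-s$, so $\epsilon(I)\le\epsilon$ when $c$ is small.

For the radius, give domain $j$ weight $\theta$. Put $u=\theta+(1-\theta)t$ and $v=1-\theta$. Dropping the contribution of $\mathcal D_j$ on $Y_{3-j}$ gives
$$\sum_yx_\lambda^\beta\ge1-w-s+w(u^\beta+v^\beta).$$
Since $u+(1-t)v=1$, Hölder's inequality gives
$$u^\beta+v^\beta\ge\big(1+(1-t)^{\beta/(\beta-1)}\big)^\sigma\ge(2-t)^\sigma.$$
By (5), Lemma 3(iii) and $\sigma<0$, we obtain $R(I)\le R$.

**The learner's loss.** Let $x_j^-$ equal $h_j^a$ outside $Y_{3-j}$ and zero on it. Generate each sample from $\mathcal D_j$ by first choosing a component. Let $H$ be the set of points $y_i$ whose components are never chosen.

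The uniform component and the chosen components have total mass at most $(n+1)/M$. Subadditivity of $z\mapsto z^a$ and Hölder's inequality give
$$A(\mathcal D_j,\hat g)\le\sum_yx_j^-\hat g^{1-a}+\Big(\frac{n+1}M\Big)^a+\hat g(H)^{1-a}.$$
Given $j$ and the chosen components, the unchosen $y_i$ are uniform and independent of $\hat g$. Thus $\mathbb E\,\hat g(H)\le1/M$, and the last two terms have expectation $o(1)$ as $M\to\infty$.

For either $j$, the samples can be coupled with independent samples from $(h_1,h_2)$. The coupling fails only if some point component is chosen twice, which has probability at most $n^2/M$. The first term above lies in $[0,1]$. Write $\mathbb E_0$ for expectation under samples from $(h_1,h_2)$. Averaging over $j$ and applying Hölder's inequality gives
$$\mathbb E\,A(\mathcal D_j,\hat g)\le\mathbb E_0\sum_y\frac{x_1^-+x_2^-}2\,\hat g^{1-a}+o(1)\le(1-w-s+2^\sigma w)^a+o(1).$$

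Define $V$ by $e^{\sigma V}=1-w-s+2^\sigma w$. Jensen's inequality gives $\mathbb E\,\mathcal L(\hat g)\ge V-o(1)$, so $U_a\ge V$. Finally, by (5) and $\Phi'\le1$,
$$V-R\ge\Phi(V)-\Phi(R)=\frac{w\big((2-t)^\sigma-2^\sigma\big)}{|\sigma|}\ge2^{\sigma-1}wt\asymp R^{1-a}\epsilon^a.\qquad□$$

### B.2. Upper bound for $a<1$

We analyze CellCenter. Let $P_k$ be the distribution of the cell under $\mathcal D_k$. There are at most $\lceil p/\epsilon\rceil^p$ cells. Hence, for any $\delta>0$, a sample size independent of $\mathcal Y$ ensures $\max_k\|\hat P_k-P_k\|_1^a\le\epsilon$ with probability at least $1-\delta$. We first work on this event.

Hölder's inequality gives $|A(P,Q)-A(P',Q)|\le\|P-P'\|_1^a$. By data processing, the $P_k$ have radius at most $R$. Step 3 therefore yields
$$A(P_k,Q)\ge e^{-(1-a)R}-2\epsilon\ge1-3R\qquad\text{for all }k.\tag{6}$$

Fix $k$. For a cell $S$, define
$$\rho_S=A\big(\mathcal D_k(\cdot\,|S),\mu(\cdot\,|S)\big)\in[0,1],\qquad m_S=(1-\rho_S)P_k(S).$$
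If a nonnegative vector $z$ is proportional to $\mu$ on each cell, then
$$A(\mathcal D_k,z)=\sum_S\rho_SP_k(S)^az(S)^{1-a}.\tag{7}$$
The vector $z=\epsilon\mu\lceil h_k/(\epsilon\mu)\rceil$ has this form. It dominates $h_k$ and has total mass at most $1+\epsilon$. By (7) and the weighted arithmetic–geometric mean inequality,
$$1-(1-a)\epsilon\le A(\mathcal D_k,h_k)\le A(\mathcal D_k,z)\le a\Big(1-\sum_Sm_S\Big)+(1-a)(1+\epsilon).$$
Thus $\sum_Sm_S\le2\epsilon/a$.

Let $G$ be the set of cells with $Q(S)>2P_k(S)$. Consider the identity
$$1-A(P_k,Q)=\sum_S\big[aP_k(S)+(1-a)Q(S)-P_k(S)^aQ(S)^{1-a}\big].$$
Every term is nonnegative, and each term with $S\in G$ is $\gtrsim Q(S)$. By (6), $Q(G)\lesssim R$.

Now apply (7) to $g$. On $G$, use $1-\rho_S\le(1-\rho_S)^a$ and Hölder's inequality. This gives
$$A(P_k,Q)-A(\mathcal D_k,g)=\sum_S(1-\rho_S)P_k(S)^aQ(S)^{1-a}\le2\sum_Sm_S+\Big(\sum_Sm_S\Big)^aQ(G)^{1-a}\lesssim R^{1-a}\epsilon^a.$$
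Combining this with (6) and taking logarithms gives $\mathcal L(g)-R\lesssim R^{1-a}\epsilon^a$ for small $R_0$.

By (1), passing from $g$ to $\hat g$ costs at most $2\epsilon$. Also by (1), $\mathcal L(\hat g)\le\epsilon+\log(p/\epsilon)$ for every sample. Choosing $\delta=\epsilon/(\epsilon+\log(p/\epsilon))$ gives the bound in expectation. □

### B.3. The case $a=1$

We measure each domain's loss against a reference predictor, as in Xie et al. (2023). For $\eta\in(0,1)$, let $h_k'=(1-\eta)h_k+\eta\mu$, and put
$$\ell_k(\alpha)=\mathbb E_{\mathcal D_k}\log(h_k'/h_\alpha')=\mathsf L_1(\mathcal D_k\|h_\alpha')-\mathsf L_1(\mathcal D_k\|h_k').$$
By (2) and joint convexity, $\langle\lambda,\ell(\lambda)\rangle\le R$. Lemma 1 gives $\min_\alpha\max_k\ell_k(\alpha)\le R$.

Since $\eta\mu\le h_k'\le p\mu$, the integrands are bounded and Lipschitz in $\alpha$, with constants depending only on $p$ and $\eta$. By Hoeffding's inequality on a finite net, their empirical means converge uniformly in $\alpha$, at a rate independent of $\mathcal Y$. By (1), the ensemble with empirical minimax weights has expected loss at most
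$$R+\epsilon-\log(1-\eta)+o(1)$$
as $n\to\infty$. Let $\eta\to0$. □

### B.4. The case $a>1$

The uniform ensemble gives the upper bound.

For the lower bound, fix a learner and $n$. Use a private block of size $M$ and mass $s=(e^{\sigma\epsilon}-1)/(M^\sigma-1)$, and put the remaining mass on a shared atom. Choose the occupied point $y_k$ of each private cell independently and uniformly. Define the base predictors and smooth with weight $\eta$ as in Lemma 4. For large $M$, the table in Section 3.3 shows that $R(I)\le R$ and $\epsilon(I)\le\epsilon$. The base predictors do not depend on the $y_k$.

With probability at least $1-nps$, no sample is drawn from a component of mass $(1-\eta)s$ at some $y_k$. Conditionally on this event, $\hat g$ is independent of the $y_k$. Given $\hat g$, choose a domain $k$ whose private cell has $\hat g$-mass at most $1/p$. Jensen's inequality gives $\mathbb E[-\log\hat g(y_k)\mid\hat g]\ge\log(pM)$.

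Keeping only the term $y_k$ in $A(\mathcal D_k,\hat g)$ gives
$$\mathsf L_a(\mathcal D_k\|\hat g)\ge\tfrac1\sigma\log\big((1-\eta)s\big)-\log\hat g(y_k).$$
The conditional expected loss is therefore at least $\log p+\frac1\sigma\log\big((1-\eta)sM^\sigma\big)$, where $sM^\sigma\ge e^{\sigma\epsilon}-1$. The loss is nonnegative on the complementary event, whose probability tends to zero as $M\to\infty$. Letting $M\to\infty$ and $\eta\to0$ completes the proof. □
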